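# Bayesian Level Set Clusterings That Form a Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The level set clusters of a density are nested across levels. We ask whether Bayes estimates of these clusters, computed one level at a time, can inherit this tree structure. For the BALLET estimator of Buch, Dewaskar and Dunson, nestedness fails with probability tending to one in a correctly specified mixture of two Gaussians, and no other metric loss can guarantee it. We then construct an asymmetric loss, cubic in the cluster sizes, whose Bayes estimates form a tree for every model and dataset. If the posterior is at mean distance $r$ from the true clustering, the new estimator has error at most $5\sqrt r$. Its error is of order $r$ for a fixed density with finitely many clusters. The square root is optimal among all nested level-by-level estimators, whether or not they come from a loss.

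## 1 Introduction

Level set clustering groups observations by the connected components of $\{x:f(x)\ge\lambda\}$, where $f$ is the data density. Lowering $\lambda$ can only create, enlarge or merge clusters, so the clusterings at different levels form a tree. Buch et al. (2024) gave the problem a decision-theoretic treatment. Their BALLET estimator fixes $\lambda$ and minimizes the posterior expectation of a metric loss on sub-partitions of the data.

Every posterior draw of $f$ has a cluster tree, but the minimization is done separately at each level. Buch et al. observed that their estimates for a galaxy survey could nevertheless be arranged in a tree, and their persistent clustering algorithm takes such a tree as input. This suggests a question. *Is there a loss function whose Bayes estimates always form a tree, and how accurate can these estimates be?*

Clustering the posterior mean density always gives a tree, but that tree can contradict the posterior. Suppose every draw separates the data into two halves by a narrow gap, whose position varies over a short window. Averaging fills in the gap, and the plugin estimate merges two groups that no draw merges. We seek nestedness together with a guarantee that the estimate is close to any clustering around which the posterior concentrates.

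The solution has a simple interpretation. Binder's loss favors merging two groups when their average posterior probability of separation is below $1/2$. Our loss replaces $1/2$ by *half the fraction of the sample that the two groups contain*.

### 1.1 Contributions

The closest work is Buch et al. (2024), along with the martingale posterior methods of Bariletto and Walker (2026) and Li and Wade (2026). Li and Wade also introduce a variation of information loss for sub-partitions and average over levels. To our knowledge, this literature has no guarantee that Bayes estimates are nested. Elsewhere, nestedness is imposed by conditioning on earlier estimates (Rebaudo et al., 2021) or by optimizing all levels jointly (Cohen-Addad et al., 2024; An et al., 2025).

We show that BALLET is not nested (Theorem 1) and that the obstruction applies to every metric (Theorem 2). We then give a nested Bayes estimator (Theorem 3), bound its error (Theorem 5), and prove a lower bound of the same order (Theorem 7).

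Several ideas have precedents. Theorem 2 reduces to the classical fact that only modular lattices carry strictly increasing valuations (Birkhoff, 1967); see Barthélemy (1981) for medians in such lattices. Monotonicity in the distances is an axiom of Carlsson and Mémoli (2013). Nested optimal partitions are known for submodular objectives (Narayanan, 1991; Nagano et al., 2010), and we adapt the uncrossing method of that theory to an objective that is not submodular. In Euclidean sum-of-norms clustering, groups also fuse at a distance proportional to their total mass, and the clusters are the maximal "cohesive" sets (Chiquet et al., 2017; Dunlap and Mourrat, 2024). We borrow that term. The polynomial $k^3-k$ used below appears in the cost of a clique in Dasgupta (2016).

## 2 Nested Bayesian Level Set Clustering

### 2.1 Sub-partitions and Their Order

Identify the observations $x_1,\dots,x_n$ with $[n]=\{1,\dots,n\}$, where $n\ge2$, and put $N=\binom n2$. A *sub-partition* $C$ is a family of disjoint nonempty subsets of $[n]$, called clusters. Its *active set* $A(C)$ is their union, and the other points are *noise*. Let $J(C)$ be the set of pairs of distinct points that share a cluster. We write $C\preceq C'$ if every cluster of $C$ lies in a cluster of $C'$.

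Let $\psi_\lambda(f)$ be the sub-partition induced by the components of $\{f\ge\lambda\}$. The surrogate $\tilde\psi_{\delta,\lambda}(f)$ instead uses the components of the graph joining active points at distance less than $\delta$. We hold $\delta$ fixed across levels. Both clusterings then increase in $\preceq$ as $\lambda$ decreases.

We measure accuracy by the normalized IA-Binder metric $D$ of Buch et al., with their default parameters. Thus $D(C,C')$ is the average over the $N$ pairs of a penalty in $[0,1]$. A pair pays $1/2$ for each endpoint whose activity differs in $C$ and $C'$. If both endpoints are active in both, it pays $1$ when it lies in $J(C)\triangle J(C')$. With the obvious abbreviations,

$$
\max\Big\{\frac{|A\triangle A'|}{n},\frac{|J\triangle J'|}{2N}\Big\}\le D(C,C')\le\frac{|A\triangle A'|}{n}+\frac{|J\triangle J'|}{N}.\tag{1}
$$

### 2.2 Decision-Theoretic Framework

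A *rule* $T$ maps each probability law on sub-partitions of $[n]$ to a sub-partition, and maps the point mass at $C$ to $C$. A *loss* is a function $L(C,C')\ge0$ that vanishes exactly when $C=C'$. A *Bayes rule* for $L$ selects a minimizer of $C'\mapsto E\,L(C,C')$, with ties broken in any way. BALLET is a Bayes rule for $D$.

**Definition.** A rule is *nested* if $T(\mathrm{law}\,C)\preceq T(\mathrm{law}\,C')$ whenever $C\preceq C'$ almost surely.

Applied to the posterior at each level, a nested rule produces a tree. This remains true for Monte Carlo approximations that use the same density draws at all levels. Conversely, for $\psi_\lambda$ in dimension $d\ge2$, every random pair $C\preceq C'$ arises from some prior and two levels (Section S2). In that setting nestedness is also necessary for a guarantee that covers all models.

### 2.3 Metric Losses Do Not Give Trees

Let $\varphi$ denote the standard normal density.

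**Theorem 1.** *Let $f_\theta(x)=\frac12\varphi(x-\theta)+\frac12\varphi(x+\theta)$, with a continuous positive prior density for $\theta\in[3/2,3]$, and draw the data independently from $f_2$. There is $c>0$ such that the following holds with probability tending to one. For some levels $\lambda>\lambda'$, and every choice of BALLET estimates at these levels, at least $c\sqrt n$ observations are active at $\lambda$ but noise at $\lambda'$. This is true for $\psi_\lambda$, and for $\tilde\psi_{\delta,\lambda}$ when $n^{-1}\log n\ll\delta\ll n^{-1/4}$.*

The failure occurs where the two clusters merge. Draws with larger $\theta$ both activate the outermost points and separate the modes. Once the estimate merges the modes, it becomes cheaper to declare those points noise. The proof is in Section S1.

**Theorem 2.** *Let $n\ge4$. If a loss restricts to a metric on the sub-partitions with active set $\{1,2,3,4\}$, then none of its Bayes rules is nested.*

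This result, proved in Section S2, covers all metrics. It also covers the loss of Li and Wade (2026), which equals the variation of information when the active sets agree.

## 3 A Loss Function with Nested Bayes Estimates

Define

$$
F(k)=\frac{k^3-k}{6n},\qquad V(C)=\sum_{B\in C}F(|B|).
$$

The *cubic loss* for reporting $C'$ when the truth is $C$ is

$$
L_3(C,C')=\frac{n-1}{2}\,|A(C)\triangle A(C')|+|J(C')\setminus J(C)|+V(C)-V(C').\tag{2}
$$

The first two terms count activity errors and wrongly joined pairs. The difference of cubic terms replaces Binder's count of wrongly separated pairs.

Up to a constant, the posterior risk depends only on

$$
\alpha_i=P\{i\in A(C)\},\qquad s_{ij}=P\{\{i,j\}\notin J(C)\},\qquad s_{ii}=0.
$$

Indeed,

$$
E\,L_3(C,C')=\mathrm{const}+(n-1)\sum_{i\in A(C')}\big(\tfrac12-\alpha_i\big)-\sum_{B\in C'}g(B),\tag{3}
$$

where

$$
g(B)=F(|B|)-\sum_{\{i,j\}\subseteq B}s_{ij}.
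$$

Call a nonempty set $B$ *cohesive* if $g(B)\ge\sum_{Z\in P}g(Z)$ for every partition $P$ of $B$.

**Theorem 3.** *The function $L_3$ is a loss. Every law has a greatest Bayes estimate in the order $\preceq$. Its active set is $\{i:\alpha_i\ge1/2\}$, and its clusters are the maximal cohesive subsets of that set. The rule $T_3$ that returns this estimate is nested.*

The proof is in Section S3. Its main step is that two overlapping cohesive sets have a cohesive union. The triangle inequality for $s$ bounds the cost of the union, and for a cubic $F$ the gain equals that bound exactly.

The rule $T_3$ merges small groups only on strong posterior evidence. The next result shows that this is unavoidable, and that the threshold of $T_3$ is the largest possible to first order as $k/n\to0$.

**Proposition 4.** *Let $X,Z$ be disjoint sets of $k$ points each. Let $\mu_t$ put mass $t$ on $\{X,Z\}$ and mass $1-t$ on $\{X\cup Z\}$.*

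*(a) The estimate $T_3(\mu_t)$ merges $X$ and $Z$ if and only if $t\le k/n$. Under no law does $T_3$ join a pair with $s_{ij}=1$.*

*(b) Suppose a nested rule $T$ commutes with relabeling the observations and never joins a pair with $s_{ij}=1$. Then $T(\mu_t)$ keeps $X$ and $Z$ apart whenever $t\ge1/(\lfloor n/k\rfloor-1)$.*

## 4 Consistency Theory

### 4.1 A General Error Bound

**Theorem 5.** *Let $C$ have law $\mu$, let $C_0$ be any sub-partition, and put $r=E\,D(C,C_0)$. Then*

$$
D\{T_3(\mu),C_0\}\le\min\{1,\,6r+\sqrt{6r}\}\le5\sqrt r .
$$

*If every cluster of $C_0$ has at least $\beta n$ points, where $0<\beta\le1$, then also $D\{T_3(\mu),C_0\}\le8r/\beta$.*

These inequalities, proved in Section S4, are deterministic. They therefore hold at all levels simultaneously.

### 4.2 Application to Level Set Clustering

For data drawn independently from $f_0$, let $r_n$ be the posterior mean of $D\{\tilde\psi_{\delta,\lambda}(f),\psi_\lambda(f_0)\}$. Buch et al. (2024, proof of Theorem 1) bound the error of BALLET by $2r_n$ and show that $r_n\to0$ in probability under their assumptions.

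**Corollary 6.** *Apply $T_3$ to the posterior law of $\tilde\psi_{\delta,\lambda}(f)$ at every level. The estimates form a tree. They are consistent in $D$ at every level where $r_n\to0$ in probability. If $\{f_0\ge\lambda\}$ has finitely many components, the error at level $\lambda$ is $O_P(r_n)$.*

For the last claim, apply Theorem 5 with $\beta$ equal to half the smallest positive probability of a component (or $\beta=1$ if there is none). In this setting the rate guaranteed for BALLET is retained.

### 4.3 Optimality of the Square Root

For a rule $T$, define its worst-case error by

$$
\omega_T(r)=\sup\big\{D(T(\mu),C_0):\ E_{C\sim\mu}D(C,C_0)\le r\big\},
$$

where the supremum is over $\mu$ and $C_0$.

**Theorem 7.** *Let $T$ be any nested rule and let $0<\rho\le1$. If $\omega_T(\rho)<1/5$, then*

$$
\omega_T(r)\ge\frac{\rho^2}{60}\sqrt r\qquad\text{for all } r\in[3/n,\ \rho^2/100].
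$$

Hence no nested rules satisfy $\omega_T(r)\le Kr^\gamma$ uniformly in $n$ with $\gamma>1/2$, while $T_3$ attains $\gamma=1/2$. The proof in Section S5 uses only equally spaced data on the line. It applies to both the exact and the surrogate clustering, even when the rule knows the positions of the data.

### 4.4 A Fast Nested Estimator

The same orders of error can be reached without minimizing (3). For $i,b\in[n]$, call the ball $\{j:s_{ij}\le b/(6n)\}$ *heavy* if it contains at least $b$ points. Let $T_{\rm ball}$ be the finest sub-partition with active set $\{i:\alpha_i\ge1/2\}$ that joins every pair lying in a common heavy ball. The construction resembles robust single linkage (Chaudhuri and Dasgupta, 2010), used at all scales at once.

**Proposition 8.** *The rule $T_{\rm ball}$ is well defined and nested, and $T_{\rm ball}(\mu)\preceq T_3(\mu)$. It can be computed from $(\alpha,s)$ in time $O(n^2\log n)$. In the two cases of Theorem 5, its error is at most $6r+\sqrt{48r}$ and $50r/\beta$, respectively.*

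## 5 Discussion

Bayes estimates computed separately at each level can be made to form a tree. One must give up a metric loss and accept a square root in the worst-case error bound. Theorems 3 and 5 use no property of densities, so they also apply to the slices of any posterior on hierarchies.

Theorem 7 is a worst-case statement about posteriors, rather than a minimax bound over densities. It does not cover procedures that examine several levels jointly. We do not know whether $T_3$ can be computed in polynomial time. Approximate minimizers of (3) need not be nested, so Proposition 8 is the available guarantee when exact minimization is too expensive.

---

# Supplementary Material

## S1 Proof of Theorem 1

**The model.** We have $f_\theta(x)=\varphi(x)e^{-\theta^2/2}\cosh(\theta x)$. This function is even, equals $\varphi(\theta)$ at zero, and first increases and then decreases on $(0,\infty)$. Let $x_0>0$ solve $f_2(x_0)=\varphi(2)$, that is, $\cosh(2x_0)=e^{x_0^2/2}$. Then $3<x_0<4$, and $p=\int_0^{x_0}f_2$ lies in $(0.4,0.5)$.

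At $(\theta,x)=(2,x_0)$,

$$
\partial_\theta\log f=x\tanh(\theta x)-\theta>0,\qquad \partial_x\log f=\theta\tanh(\theta x)-x<0.
$$

So for $(\theta,x,\lambda)$ near $(2,x_0,\varphi(2))$, the condition $f_\theta(x)\ge\lambda$ is equivalent to $\theta\ge t(x,\lambda)$, where $t$ is smooth and $\partial_xt>0$.

By the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1), the posterior is within $o_P(1)$ in total variation of a normal law with mean $2+O_P(n^{-1/2})$ and variance $\sigma^2/n$, for a constant $\sigma>0$. Write $\theta_q$ for the posterior $q$-quantile. For a small fixed $\eta\in(0,0.01]$, set

$$
\lambda=\varphi(\theta_{1/2-\eta}),\qquad\lambda'=\varphi(\theta_{1/2+\eta}).
$$

For $\theta$ near $2$, the level set at $\lambda$ is connected if $\theta\le\theta_{1/2-\eta}$ and has two components otherwise. At $\lambda'$ the same holds with $\theta_{1/2+\eta}$.

**The estimates up to $o_P(n)$ points.** Let $S$ have two clusters, the data in $[-x_0,0)$ and the data in $[0,x_0]$. Let $M$ have their union as its only cluster. Outside posterior probability $o_P(1)$, a draw at either level differs from $M$ (if connected) or $S$ (if not) in the assignment of $o_P(n)$ points. Uniformly in $C'$, the risk at $\lambda$ is therefore

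$$
(\tfrac12+\eta)D(S,C')+(\tfrac12-\eta)D(M,C')+o_P(1).
$$

By the triangle inequality, this exceeds the risk of $S$ by at least $2\eta D(S,C')-o_P(1)$. Every minimizer at $\lambda$ is thus within $o_P(1)$ of $S$. Likewise every minimizer at $\lambda'$ is within $o_P(1)$ of $M$.

If a set of order $n$ points has only $o(n^2)$ separated pairs, one part contains all but $o(n)$ of its points. It follows that the minimizers differ from $S$ and $M$, respectively, in the assignment of $o_P(n)$ points.

**Boundary points.** Let $I$ be the interval of $x$ near $x_0$ with $\theta_{0.40}\le t(x,\lambda)\le\theta_{0.45}$. With probability tending to one, $I\subset[3,4]$ and $I$ has length at least $c_1n^{-1/2}$ for a constant $c_1>0$. A Chernoff bound and a union bound over a grid of mesh $c_1n^{-1/2}/2$ show that $I$ then contains at least $c\sqrt n$ observations, with probability tending to one.

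For $x_i\in I$, the activity probability $\alpha$ at $\lambda$ lies in $[0.55,0.60]$ up to $o_P(1)$. Since $\sqrt n(\lambda-\lambda')=O(\eta)+o_P(1)$, we can fix $\eta$ so that the activity probability at $\lambda'$ is at most $0.65+o_P(1)$.

Hold the other assignments fixed. Moving a point with activity probability $\alpha$ from noise into a cluster, possibly a new one, changes $N$ times the risk by

$$
\Delta=-(n-1)(\alpha-\tfrac12)+E\big[\mathbf 1\{x_i\text{ active}\}\,Q\big].
$$

Here $Q$ counts the other points, active in both the draw and the estimate, whose pairing with $x_i$ differs between the two.

At level $\lambda$, place $x_i$ in the large right-hand cluster. Up to $o_P(n)$, we have $Q=0$ for disconnected draws and $Q=pn$ for connected draws. The probability that $x_i$ is active and the draw is connected is $\alpha-\frac12-\eta+o_P(1)$. Hence

$$
\Delta/n\le-(\alpha-\tfrac12)(1-p)+o_P(1)\le-0.025+o_P(1),
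$$

so $x_i$ cannot be noise in a minimizer.

At level $\lambda'$, disconnected draws have probability $\frac12-\eta+o_P(1)$, and $x_i$ is active in them. If $x_i$ is placed in the large cluster, these draws disagree about its pairing with the left half. If it is placed in any other cluster, they disagree about the right half. Hence

$$
\Delta/n\ge-0.15+0.4\times0.49-o_P(1),
$$

which is positive, so $x_i$ must be noise. All error terms are uniform in $x_i\in I$ and in the minimizers.

**The surrogate.** The largest spacing of the data in $[-4,4]$ is $O_P(n^{-1}\log n)$. For $\theta$ near $2$, the data in each component of the level set are therefore connected in the graph.

If two components are separated by $(-u,u)$, then $0<\lambda-\varphi(\theta)=f_\theta(u)-f_\theta(0)=O(u^2)$. The graph can join them only if $2u<\delta$. This confines $\theta$ to an interval of length $O(\delta^2)=o(n^{-1/2})$, which has posterior probability $o_P(1)$. The same holds at $\lambda'$, so the preceding argument applies to the surrogate. ∎

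## S2 Proof of Theorem 2

Let $\Pi$ be the lattice of partitions of $\{1,2,3,4\}$, with all other points noise. It is an interval in the order $\preceq$. Suppose $T$ is a nested Bayes rule for $L$. Comparing with point masses at the two ends of the interval shows that $T$ maps laws on $\Pi$ into $\Pi$.

If such a law gives mass $q>1/2$ to $x$, then $E\,L(C,y)-E\,L(C,x)\ge(2q-1)L(x,y)$ for $y\in\Pi$, so $T$ returns $x$. Consequently

$$
P(C\succeq x)>\tfrac12\ \Rightarrow\ T(\mathrm{law}\,C)\succeq x,\qquad P(C\preceq x)>\tfrac12\ \Rightarrow\ T(\mathrm{law}\,C)\preceq x.\tag{S1}
$$

To see this, replace $C$ by $x$ on the indicated event and use nestedness.

Suppose that $x\preceq y\preceq z$, or $y=x\vee z$, or $y=x\wedge z$. Give mass $\frac12-\varepsilon$ to each of $x,z$ and mass $2\varepsilon$ to $y$. In all three cases (S1) forces $T$ to return $y$. Compare the risk of $y$ with that of $x$ and let $\varepsilon\to0$. Together with the triangle inequality, this gives

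$$
L(x,z)=L(x,y)+L(y,z).
$$

Let $v(x)$ be the distance from the least element of $\Pi$ to $x$. The first case yields $L(x,y)=v(y)-v(x)$ for $x\preceq y$. The other two then yield

$$
v(x)+v(z)=v(x\vee z)+v(x\wedge z).
$$

The partitions $x=12|3|4$ and $x'=12|34$ have the same join and the same meet with $z=13|24$. Thus $L(x,x')=v(x')-v(x)=0$, a contradiction. ∎

**Realization by posteriors.** Let the data be distinct points of $\mathbb R^d$, $d\ge2$. For each of the finitely many pairs $C\preceq C'$, order the points so that all clusters of both are consecutive. Choose a homeomorphism $x\mapsto(t,u)\in\mathbb R\times\mathbb R^{d-1}$ sending the $i$th point to $(i,0)$. Choose a continuous, compactly supported $h\ge0$ on $\mathbb R$, positive on $[1,n]$, whose level sets at $3$ and $2$ induce $C$ and $C'$.

For a common small $\varepsilon$, the functions $\varepsilon h(t)(1-|u|)_+$ of $x$ have mass below one. Put the remaining mass away from their supports, at height below $\varepsilon$. The resulting densities induce $(C,C')$ at levels $(3\varepsilon,2\varepsilon)$. All have positive likelihood, so a suitable prior gives them any prescribed posterior weights.

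## S3 Proofs of Theorem 3 and Proposition 4

**Lemma S1.** *If a set of $b$ points is partitioned into parts of sizes $z_1,\dots,z_m$, separating $e$ pairs, then*

$$
\frac{be}{3n}\le F(b)-\sum_jF(z_j)\le\frac{be}{2n},
$$

*with equality on the right when $m=2$.*

**Proof.** The middle expression is $(b^3-\sum z_j^3)/(6n)$. We have $b^3-\sum z_j^3\ge b(b^2-\sum z_j^2)=2be$. Also $b^3-\sum z_j^3=3be-3\sum_{i<j<k}z_iz_jz_k$. ∎

By the definition of $g$, a set $B$ is cohesive exactly when

$$
\sum_{\{i,j\}\text{ separated by }P}s_{ij}\ \le\ F(|B|)-\sum_{Z\in P}F(|Z|)\quad\text{for every partition }P\text{ of }B.\tag{S2}
$$

The array $s$ satisfies the triangle inequality. Indeed, it is the expectation of the separation indicator of a partition, obtained by making each noise point a singleton. Write $\bar s(X,Z)$ for its average over $X\times Z$. By (S2) and Lemma S1, any division of a cohesive set $B$ into nonempty parts $X,Z$ satisfies

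$$
\bar s(X,Z)\le|B|/(2n).\tag{S3}
$$

**Lemma S2.** *If cohesive sets $B,B'$ intersect, then $g(B\cup B')+g(B\cap B')\ge g(B)+g(B')$.*

**Proof.** Let $X=B\setminus B'$, $Y=B'\setminus B$ and $Z=B\cap B'$ have sizes $x,y,z$. We may assume $x,y>0$. Expanding the cubes gives

$$
g(B\cup B')+g(Z)-g(B)-g(B')=xy\Big\{\frac{x+y+2z}{2n}-\bar s(X,Y)\Big\}.
$$

Averaging the triangle inequality over $X\times Y\times Z$ and using (S3),

$$
\bar s(X,Y)\le\bar s(X,Z)+\bar s(Z,Y)\le\frac{x+z}{2n}+\frac{y+z}{2n}.\qquad∎
$$

**Lemma S3.** *If cohesive sets $B,B'$ intersect, then $U=B\cup B'$ is cohesive.*

**Proof.** We use induction on $|U|$. Among the partitions of $U$ maximizing the sum of $g$, choose $P$ with the fewest parts. Its parts are cohesive, since otherwise one could be profitably subdivided.

Suppose $P$ has more than one part. Since $B$ and $B'$ intersect and cover $U$, one of them, say $B$, meets at least two parts. Let $Z_1,\dots,Z_m$ be all the parts it meets. Put $B_0=B$ and $B_j=B_{j-1}\cup Z_j$, so that $B_{j-1}\cap Z_j=B\cap Z_j$. We claim that

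$$
g(B_j)+g(B\cap Z_j)\ge g(B_{j-1})+g(Z_j).
$$

If $Z_j\subseteq B$, this is an equality. Otherwise $B_0,\dots,B_{j-1}$ are proper subsets of $U$. They are successively cohesive by the induction hypothesis, and Lemma S2 proves the claim.

Summing over $j$ and using the cohesiveness of $B$,

$$
g(Z_1\cup\dots\cup Z_m)-\sum_jg(Z_j)\ge g(B)-\sum_jg(B\cap Z_j)\ge0.
$$

Merging $Z_1,\dots,Z_m$ thus gives a maximizer with fewer parts, a contradiction. Hence $P=\{U\}$. ∎

**Proof of Theorem 3.** Let $C\wedge C'$ consist of the nonempty intersections of a cluster of $C$ with a cluster of $C'$. Since $F(1)=0$, Lemma S1 gives $V(C')-V(C\wedge C')\le\frac12|J'\setminus J|$. Therefore

$$
L_3(C,C')\ge\tfrac{n-1}2|A\triangle A'|+\tfrac12|J'\setminus J|+\{V(C)-V(C\wedge C')\}.
$$

By Lemma S1 the last term is nonnegative, and it is positive if $J\setminus J'\ne\emptyset$. Thus $L_3(C,C')>0$ for $C\neq C'$, while $L_3(C,C)=0$.

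Singletons are cohesive, so Lemma S3 shows that the maximal cohesive sets form a partition $P^*$ of $[n]$. Any partition maximizing the sum of $g$ has cohesive parts and hence refines $P^*$. Since the parts of $P^*$ are cohesive, $P^*$ is itself a maximizer. As $g$ vanishes on singletons, the maximum over sub-partitions is the same.

If $i$ lies in a cohesive set $B$ with $|B|\ge2$, then (S3) gives

$$
1-\alpha_i\le\bar s(\{i\},B\setminus\{i\})\le\tfrac12.\tag{S4}
$$

So every point with $\alpha_i<1/2$ is a singleton of $P^*$. Deleting these singletons gives a sub-partition that minimizes both nonconstant terms of (3) at once. Any other Bayes estimate must also minimize both terms, and therefore lies below this one.

Finally, if $C\preceq C'$ almost surely, then $\alpha_i'\ge\alpha_i$ and $s'_{ij}\le s_{ij}$. By (S2), every set cohesive for $s$ is cohesive for $s'$. Hence $T_3$ is nested. ∎

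**Proof of Proposition 4.** (a) Both $X$ and $Z$ are cohesive, and they make up the active set. Since $g(X\cup Z)-g(X)-g(Z)=k^2(k/n-t)$, they are merged exactly when $t\le k/n$.

For any law, let $i,j$ lie in a cohesive set $B$ of size $b\ge2$. By (S3),

$$
s_{ij}\le\frac1b\sum_{z\in B}(s_{iz}+s_{zj})\le\frac{b-1}{n}<1.
$$

(b) Put $\ell=\lfloor n/k\rfloor-1$. By nestedness, $T(\mu_t)$ is either $\{X,Z\}$ or $\{X\cup Z\}$, and a merger at some $t\ge1/\ell$ implies a merger at $t=1/\ell$. Suppose this happens.

Take disjoint sets $X_0,\dots,X_\ell$ of size $k$, let $I$ be uniform on $\{1,\dots,\ell\}$, and put

$$
C'=\{X_0\cup\dots\cup X_{I-1},\ X_I\cup\dots\cup X_\ell\}.
$$

The restriction of $C'$ to $X_{j-1}\cup X_j$ lies below $C'$ and has law $\mu_{1/\ell}$ up to relabeling. So $T(\mathrm{law}\,C')$ joins every two consecutive sets. It then joins $X_0$ to $X_\ell$, although $C'$ always separates them, a contradiction. ∎

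## S4 Proofs of Theorem 5 and Proposition 8

**Proof of Theorem 5.** Write $\hat A,\hat J$ for the active set and joined pairs of $T_3(\mu)$, and $A_0,J_0$ for those of $C_0$. Put

$$
u=E|J(C)\setminus J_0|/N,\qquad w=E|J_0\setminus J(C)|/N.
$$

By (1), $u+w\le2r$. We bound three kinds of error.

*Activity errors.* A point of $\hat A\triangle A_0$ lies in $A(C)\triangle A_0$ with probability at least $1/2$. Thus $|\hat A\triangle A_0|/n\le2r$.

*Wrongly joined pairs.* Partition an estimated cluster according to $C_0$, treating noise points as singletons, and suppose this separates $e$ pairs. By (S2) and Lemma S1, the sum of $s_{ij}$ over these pairs is at most $e/2$. So $e$ is at most twice the sum of $1-s_{ij}$ over them. Summing over the estimated clusters gives $|\hat J\setminus J_0|\le2Nu$.

*Wrongly separated pairs.* Let $B\in C_0$ have size $b$, and put $w_B=\sum_{\{i,j\}\subseteq B}s_{ij}$, so that $\sum_Bw_B=Nw$. Take a partition $P$ of $B$ maximizing the sum of $g$, and suppose it separates $e$ pairs. Comparing $P$ with $\{B\}$ and using Lemma S1,

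$$
w_B\ge F(b)-\sum_{Z\in P}F(|Z|)\ge\frac{be}{3n}.
$$

The parts of $P$ are cohesive, so all pairs within them lie in $\hat J$. The number $e_B$ of pairs of $B$ outside $\hat J$ therefore satisfies

$$
e_B\le\min\Big\{\binom b2,\frac{3nw_B}{b}\Big\}\le\sqrt{\tfrac32n(b-1)w_B}.\tag{S5}
$$

Since $\sum_B(|B|-1)\le n-1$, the Cauchy–Schwarz inequality gives $|J_0\setminus\hat J|\le N\sqrt{3w}$.

By (1), the error is at most $2r+2u+\sqrt{3w}\le6r+\sqrt{6r}$. It is also at most one, and $\min\{1,6r+\sqrt{6r}\}\le2\sqrt{6r}\le5\sqrt r$.

If all clusters of $C_0$ have size at least $\beta n$, the first inequality in (S5) gives $|J_0\setminus\hat J|\le3Nw/\beta$. The error is then at most $2r+2u+3w/\beta\le8r/\beta$. ∎

**Proof of Proposition 8.** Any two points of a heavy ball $H$ have $s_{ij}\le|H|/(3n)$. So $H$ is cohesive by (S2) and Lemma S1. If $|H|\ge2$, its points are active by (S4), which makes $T_{\rm ball}$ well defined. Its clusters are cohesive by Lemma S3, so $T_{\rm ball}(\mu)\preceq T_3(\mu)$.

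For a point mass at $C$, the balls are the clusters and the noise singletons, so the output is $C$. When $s$ decreases, heavy balls grow and remain heavy, which gives nestedness. For the running time, sort each row of $s$ and join its center to the largest heavy ball about it.

The first two error bounds in the preceding proof use only the active set and the cohesiveness of the clusters, so they still hold. For the third, let $B\in C_0$ have size $b\ge2$. Choose $i\in B$ with $\sum_{j\in B}s_{ij}\le2w_B/b$. By Markov's inequality, the ball about $i$ of radius $\lceil b/2\rceil/(6n)$ omits $q\le24nw_B/b^2$ points of $B$.

If $q\le b/2$, this ball is heavy and $e_B\le qb$. Otherwise $e_B\le b^2/2\le qb$. Thus the first inequality in (S5) holds with $24$ in place of $3$, and the same summation gives the stated bounds. ∎

## S5 Proof of Theorem 7

Take $x_i=i$. For $S\subseteq[n]$, let $C(S)$ have noise set $S$, with the maximal runs of consecutive remaining points as clusters. If $S\supseteq S'$, then $C(S)\preceq C(S')$.

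These pairs arise from densities. Interpolate linearly between the values $\varepsilon$ on $S'$, $2\varepsilon$ on $S\setminus S'$ and $3\varepsilon$ at the other data points, and place the remaining mass outside $[1,n]$. Levels $3\varepsilon$ and $2\varepsilon$ give $C(S)$ and $C(S')$, both exactly and for the surrogate with $1<\delta\le2$. As in Section S2, any weights on these densities are posterior weights for some prior.

Fix $r\in[3/n,\rho^2/100]$ and put

$$
k=\Big\lfloor\frac{n\sqrt r}2\Big\rfloor,\qquad\ell=\Big\lfloor\frac{\rho n}{4(2k+2)}\Big\rfloor.
$$

We have $n\ge300$ and $n\sqrt r\ge30$, so $2k+2\le\frac{16}{15}n\sqrt r$. The number inside the second floor is thus at least $15\rho/(64\sqrt r)>2$. It follows that

$$
k\ge\frac7{15}n\sqrt r,\qquad\ell\ge\frac{5\rho}{32\sqrt r}.\tag{S6}
$$

Let $W$ be a central window of $\ell(2k+2)\le\rho n/4$ consecutive points, with at least $n/3$ points on each side. Divide $W$ into $\ell$ blocks of $2k+1$ points, each followed by one separating point. Block $j$ consists of a midpoint $m_j$ and two halves of size $k$. Let $S_0$ be the set of points in no block, and let $I$ be uniform on $\{1,\dots,\ell\}$.

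**The higher level.** Let $\mu$ be the law of $C=C(S_0\cup\{m_I\})$, and put $C_0=C(S_0)$. Then

$$
D(C,C_0)=\frac1n+\frac{k^2}N\le\frac r3+\frac{2r}3=r.
$$

Call block $j$ *linked* if $T(\mu)$ joins some point of its left half to some point of its right half. Let $G$ be the set of linked blocks. We claim that more than $\rho\ell/2$ blocks are not linked.

**The lower level.** Suppose the claim is false. Let $\nu$ be the law of $C'$, where $C'=C(\{m_I\})$ if $I\in G$ and $C'=C(\emptyset)$ otherwise. Both $C$ and the fixed sub-partition $C_G=C(\{m_j:j\in G\})$ lie below $C'$. Nestedness gives

$$
T(\nu)\succeq T(\mu),\qquad T(\nu)\succeq C_G.
$$

Consecutive runs of $C_G$ are separated by the midpoint of a linked block, across which $T(\mu)$ joins a pair. Hence $T(\nu)$ puts all these runs in one cluster.

Set $C_0'=C(\{m_1\})$. The estimate $T(\nu)$ joins the two sides of $W$, while $C_0'$ separates them. So

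$$
D\{T(\nu),C_0'\}\ge(n/3)^2/N>1/5.
$$

When $I\in G$, only pairs that meet $W$ contribute to $D(C',C_0')$, which is then at most $2|W|/n\le\rho/2$. Since $P(I\notin G)\le\rho/2$, we obtain $E\,D(C',C_0')\le\rho$. This contradicts $\omega_T(\rho)<1/5$ and proves the claim.

Each block that is not linked contains $k^2$ pairs that lie in $J(C_0)$ but not in $J(T(\mu))$. By (1) and (S6),

$$
\omega_T(r)\ge D\{T(\mu),C_0\}\ge\frac{\rho\ell}2\cdot\frac{k^2}{2N}\ge\frac\rho2\cdot\frac{5\rho}{32\sqrt r}\cdot\frac{49r}{225}\ge\frac{\rho^2}{60}\sqrt r.\qquad∎
$$
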